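\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{\textbf{Optimal Convexity Conditions of Kantorovich-Type Products of Any Number of Quadratic Forms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The Kantorovich function $(x^TAx)(x^TA^{-1}x)$ is convex exactly when the condition number of $A$ is at most $3+2\sqrt2$. Zhao proved this in the plane, and Lin and Sinnamon in every dimension. For a product of $m$ positive definite quadratic forms, the known sufficient conditions bound the pairwise relative condition numbers by constants that tend to $1$ as $m$ grows. We determine the best such constant for every $m\ge2$ and every dimension $n\ge2$. It equals $(3+2\sqrt2)^2$ for all even $m$, and $(\sqrt{9m^2-1}+2\sqrt2\,m)^2/(m^2-1)$ for all odd $m\ge5$. The case $m=3$ is exceptional: the constant is about $36.97$ and comes from a cubic equation. The bound $(3+2\sqrt2)^2$ remains sufficient when the factors carry arbitrary positive exponents with sum at least $1/2$. In particular, a product of positive definite quadratic forms is convex as soon as the product of every two of them is convex.

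\section{Introduction}

Let $A$ be a real symmetric positive definite $n\times n$ matrix with condition number $\kappa(A)$, and let
$$K(x)=(x^TAx)(x^TA^{-1}x)$$
be the function estimated by the Kantorovich inequality (see e.g.\ \cite{HJ}). Zhao \cite{Z11} asked whether $\kappa(A)$ decides the convexity of $K$. He proved that $\kappa(A)\le3+2\sqrt2$ is necessary for every $n$ and sufficient for $n=2$. He also gave the sufficient bounds $2+\sqrt3$ for $n=3$ and $\sqrt{5+2\sqrt6}$ for general $n$. Lin and Sinnamon \cite{LS} closed the gap by showing that $3+2\sqrt2$ is sufficient in every dimension.

This is the first case of a question about the products
\begin{equation}\label{prod}
(x^TA_1x)(x^TA_2x)\cdots(x^TA_mx),\qquad A_1,\dots,A_m\succ0,
\end{equation}
whose convexity matters for the computation of their Legendre--Fenchel transforms \cite{Z10a,Z10b}. The relevant quantities are the relative condition numbers
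$$\kappa_{ij}=\kappa(A_j^{-1/2}A_iA_j^{-1/2}).$$
For $K$ we have $\kappa_{12}=\kappa(A)^2$. What is the largest constant $\gamma_m$ such that (\ref{prod}) is convex whenever all $\kappa_{ij}\le\gamma_m$?

Zhao \cite{Z10b} found a sufficient bound depending only on $m$. The strongest earlier result known to us is the improvement by Lin and Sinnamon \cite{LS}. As a uniform bound, their condition reads
\begin{equation}\label{LSbound}
\kappa_{ij}\le\left(\frac{\sqrt{2m-2}+1}{\sqrt{2m-2}-1}\right)^2\quad\mbox{for all }i,j.
\end{equation}
They proved that it is also necessary when $m=2$, so that $\gamma_2=(3+2\sqrt2)^2=17+12\sqrt2$. To our knowledge, $\gamma_m$ has not been determined for any $m\ge3$.

The right-hand side of (\ref{LSbound}) tends to $1$, so for large $m$ it only admits nearly proportional matrices. A simple example suggests that this is too restrictive. The function $K(x)^k$ has $2k$ factors, and it is convex for $\kappa(A)^2\le17+12\sqrt2$ however large $k$ is.

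We will prove that the bound $17+12\sqrt2$ is sufficient for any number of arbitrary factors, even if they carry real exponents (Theorem 2.3). Our main result (Theorem 4.4) then answers the question completely: in every dimension $n\ge2$,
\begin{equation}\label{answer}
\gamma_m=\left(c_m+\sqrt{c_m^2-1}\right)^2,\qquad
c_m=\begin{cases}
3,& m\mbox{ even},\\[2pt]
\sqrt{9+\dfrac{8}{m^2-1}},& m\mbox{ odd},\ m\ge5,
\end{cases}
\end{equation}
while $c_3\approx3.12225$ is the real root of $16c^3-57c^2+30c-25$. Rounded values are compared below.
\begin{center}
\begin{tabular}{l|ccccccc}
$m$&2&3&4&5&6&7&$\to\infty$\\ \hline
bound (\ref{LSbound})&33.97&9&5.66&4.38&3.71&3.28&1\\
$\gamma_m$&33.97&36.97&33.97&35.31&33.97&34.64&33.97
\end{tabular}
\end{center}
For $m\ne3$, an extremal product consists of two forms, repeated as equally often as possible. For $m=3$, three non-proportional forms are needed.

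The proofs start from two standard devices. One is to pass to the root of degree one and test convexity along lines, as in Reznick \cite[Section 4]{R}. The other is the classical representation of a positive definite binary form by a point of the upper half-plane. Together they turn convexity into a variance inequality for $m$ points. The bound $17+12\sqrt2$ then follows from Helly's theorem for intervals. The odd cases need a finer analysis.

Section 2 contains the reduction and the conditions that hold for arbitrary exponents. It also solves the semi-infinite linear matrix inequality of \cite{Z11}. Section 3 treats three factors. Section 4 treats the other odd values of $m$ and proves the main theorem. Some remaining questions are stated in Section 5.

\emph{Notation:} All matrices are real, and $n,m\ge2$. We write $A\succ0$ $(\succeq0)$ if $A$ is symmetric positive definite (semi-definite), and $q_i(x)=x^TA_ix$. For $A,B\succ0$, let $\kappa(A,B)=\kappa(B^{-1/2}AB^{-1/2})$. This is the ratio of the largest to the smallest value of $x^TAx/x^TBx$. It is unchanged by rescaling either form, and it cannot increase when both forms are restricted to a subspace. For $c\ge1$ we put $\gamma(c)=(c+\sqrt{c^2-1})^2$. This function is increasing, its inverse is $\kappa\mapsto\frac12(\kappa^{1/2}+\kappa^{-1/2})$, and $\gamma(3)=17+12\sqrt2$.

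\section{Convexity conditions for products with arbitrary exponents}

Consider
\begin{equation}\label{f}
f(x)=\prod_{i=1}^m q_i(x)^{p_i},\qquad p_i>0,\qquad p=\sum_{i=1}^m p_i\ge\frac12,
\end{equation}
and put $w_i=p_i/p$. The restriction on $p$ is necessary for convexity along rays.

A \emph{configuration} is a list of $m$ points $(a_i,b_i)\in R^2$ with all $b_i>0$; repetitions are allowed. It is \emph{$c$-admissible}, where $c\ge1$, if
\begin{equation}\label{adm}
(a_i-a_j)^2+b_i^2+b_j^2\le2c\,b_ib_j\quad\mbox{for all }i\ne j.
\end{equation}
With a configuration we associate the matrices and the number
$$M_i=\begin{pmatrix}1&a_i\\a_i&a_i^2+b_i^2\end{pmatrix},\qquad
D_w=\sum_i w_ib_i^2-\sum_i w_i(a_i-\bar a)^2,$$
where $\bar a=\sum_iw_ia_i$. Admissibility and the sign of $D_w$ are preserved by a common translation or sign change of the $a_i$, and by a common positive scaling of all coordinates. In particular, we may normalize $(a_1,b_1)=(0,1)$. All points of a $c$-admissible configuration then lie in the disc
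\begin{equation}\label{disc}
a^2+(b-c)^2\le c^2-1,
\end{equation}
which is a compact subset of the half-plane $b>0$.\\

\textbf{Lemma 2.1.} \emph{Fix the exponents in (\ref{f}) and a number $c\ge1$.}

(i) \emph{If $D_w\ge0$ for all $c$-admissible configurations, then $f$ is convex whenever all $\kappa_{ij}\le\gamma(c)$.}

(ii) \emph{If a $c$-admissible configuration has $D_w<0$, then the matrices $A_i=M_i\oplus I_{n-2}$ satisfy $\kappa_{ij}\le\gamma(c)$, and the corresponding $f$ is not convex.}\\

\emph{Proof.} Let $g=f^{1/(2p)}=\prod_iq_i^{w_i/2}$. If $g$ is convex, so is $f$, because $2p\ge1$. If $f$ is convex, then $g$ is the gauge of the convex set $\{f\le1\}$ and is therefore convex. Since $g(tx)=|t|g(x)$, only lines that miss the origin need to be tested.

For linearly independent $x,y$, set
$$a_i=\frac{x^TA_iy}{q_i(x)},\qquad b_i=\left(\frac{q_i(y)}{q_i(x)}-a_i^2\right)^{1/2}.$$
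The Cauchy--Schwarz inequality gives $b_i>0$. In the basis $x,y$, the restriction of $q_i$ to their span has the matrix $q_i(x)M_i$. Hence
$$\frac12\log\frac{q_i(x+ty)}{q_i(x)}=\frac12\log\left(1+2a_it+(a_i^2+b_i^2)t^2\right)=a_it+\frac{b_i^2-a_i^2}{2}t^2+O(t^3),$$
and so
$$\frac{d^2}{dt^2}g(x+ty)\Big|_{t=0}=g(x)\left(\bar a^2+\sum_iw_i(b_i^2-a_i^2)\right)=g(x)D_w.$$
Thus $f$ is convex if and only if $D_w\ge0$ for every independent pair $x,y$.

The matrix $M_j^{-1}M_i$ has determinant $b_i^2/b_j^2$ and trace $((a_i-a_j)^2+b_i^2+b_j^2)/b_j^2$. Consequently
\begin{equation}\label{kap}
\kappa(M_i,M_j)=\gamma\left(\frac{(a_i-a_j)^2+b_i^2+b_j^2}{2b_ib_j}\right).
\end{equation}
As $\kappa(M_i,M_j)\le\kappa_{ij}$, the bounds $\kappa_{ij}\le\gamma(c)$ make the configuration of every pair $x,y$ $c$-admissible. This proves (i).

In (ii), all $M_i$ have first diagonal entry $1$, so $1$ lies between the eigenvalues of $M_j^{-1}M_i$. Therefore $\kappa_{ij}=\kappa(M_i,M_j)\le\gamma(c)$. Taking the first two coordinate vectors as $x,y$ reproduces the given configuration, so $f$ is not convex. $\Box$\\

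\textbf{Lemma 2.2.} \emph{Every $c$-admissible configuration satisfies}
$$D_w\ge\frac{3-c}{2}\sum_iw_ib_i^2.$$

\emph{Proof.} Put $k=\sqrt{(c-1)/2}$. By (\ref{adm}),
\begin{equation}\label{pair}
(a_i-a_j)^2\le2(c-1)b_ib_j\le k^2(b_i+b_j)^2.
\end{equation}
So any two of the intervals $[a_i-kb_i,a_i+kb_i]$ meet. The largest left endpoint $\tau$ then belongs to all of them, and
\begin{equation}\label{helly}
\sum_iw_i(a_i-\bar a)^2\le\sum_iw_i(a_i-\tau)^2\le k^2\sum_iw_ib_i^2.
\end{equation}
Since $1-k^2=(3-c)/2$, the lemma follows. $\Box$\\

Taking $c=3$ in the two lemmas gives a condition that depends neither on the dimension nor on the number of factors.\\

\textbf{Theorem 2.3.} \emph{If $\kappa_{ij}\le17+12\sqrt2$ for all $i,j$, then the function (\ref{f}) is convex for every choice of the exponents.}\\

Necessary conditions will come from products of two forms. For $c>1$ and $t\ge0$, define
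$$r=c^2-1,\qquad\sigma(t)=\sqrt{1+\frac{4rt}{(1+t)^2}},\qquad\mu(t)=\frac{(1+t)(1+\sigma(t))}{2r},$$
\begin{equation}\label{Psi}
\Psi(t)=(1+t)^2\mu(t)-t(1+t)=\frac{(1+t)^3}{4r}(1+\sigma(t))(3-\sigma(t)).
\end{equation}
The last equality uses $t(1+t)=(1+t)^3(\sigma(t)^2-1)/(4r)$.\\

\textbf{Lemma 2.4.} \emph{For $t\ge0$ and $u,v>0$,
$$tu^2+v^2\ge\mu(t)(2cuv-u^2-v^2).$$
For each $t$, equality holds for some $u,v>0$.}\\

\emph{Proof.} The number $\mu=\mu(t)>0$ solves $r\mu^2-(1+t)\mu-t=0$, that is, $(t+\mu)(1+\mu)=c^2\mu^2$. The difference of the two sides is therefore $(\sqrt{t+\mu}\,u-\sqrt{1+\mu}\,v)^2$. $\Box$\\

The next statement is due to Lin and Sinnamon \cite{LS} when $p_1=p_2=1$. Reznick \cite[Section 4]{R} treated the binary forms $(x_1^2+x_2^2)^k(x_1^2+ax_2^2)$. We need other ratios of the exponents as well.\\

\textbf{Theorem 2.5.} \emph{For $m=2$, the function (\ref{f}) is convex if and only if}
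\begin{equation}\label{two}
\kappa_{12}\le\gamma\left(\sqrt{1+\frac{2}{w_1w_2}}\right).
\end{equation}

\emph{Proof.} Write $\kappa_{12}=\gamma(c)$. By Theorem 2.3 we may assume $c>1$. Put $t=w_1/w_2$. Then $\sigma(t)^2=1+4rw_1w_2$, so (\ref{two}) is equivalent to $\sigma(t)\le3$, and hence to $\Psi(t)\ge0$. For a $c$-admissible configuration, Lemma 2.4 gives
\begin{align*}
D_w&=w_2(tb_1^2+b_2^2)-w_1w_2(a_1-a_2)^2\\
&\ge w_2(\mu(t)-w_1)(a_1-a_2)^2=w_2^3\,\Psi(t)(a_1-a_2)^2.
\end{align*}
Sufficiency now follows from Lemma 2.1(i).

Suppose $\Psi(t)<0$. Choose $(b_1,b_2)=(u,v)$ with equality in Lemma 2.4. Then $2cuv-u^2-v^2>0$, and we choose $a_1,a_2$ so that $(a_1-a_2)^2$ equals this number. The display above becomes an equality, so $D_w<0$. Thus $M_1,M_2$ give a non-convex product on $R^2$, and $\kappa(M_1,M_2)=\kappa_{12}$ by (\ref{kap}). After simultaneous diagonalization and rescaling, this pair of forms becomes $\xi^2+\eta^2$, $\xi^2+\kappa_{12}\eta^2$. The same is true of the restrictions of $q_1,q_2$ to the plane spanned by a maximizer and a minimizer of $q_1/q_2$. Hence $f$ is not convex. $\Box$\\

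Theorem 2.3, together with Theorem 2.5 for equal exponents, yields the following characterization.\\

\textbf{Corollary 2.6.} \emph{For $A_1,\dots,A_m\succ0$, the following are equivalent:}

(a) \emph{$\kappa_{ij}\le17+12\sqrt2$ for all $i,j$;}

(b) \emph{$q_iq_j$ is convex for all $i,j$;}

(c) \emph{$\prod_iq_i^{p_i}$ is convex for all $p_i\ge0$ with $\sum_ip_i\ge1/2$.}\\

For example, $\kappa(A^s,A^t)=\kappa(A)^{|s-t|}$. So the condition $\kappa(A)\le3+2\sqrt2$ is equivalent to the convexity of all the functions $\prod_i(x^TA^{s_i}x)^{p_i}$ with $s_i\in[-1,1]$ and exponents as in (c).

We can also identify the exponents for which Theorem 2.3 is sharp. This explains the role of parity in (\ref{answer}).\\

\textbf{Theorem 2.7.} \emph{For fixed exponents and fixed $n$, the constant in Theorem 2.3 is best possible if and only if the exponents can be divided into two groups with equal sums.}\\

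\emph{Proof.} If such a division exists, use one matrix for each group and apply Theorem 2.5.

Conversely, suppose that no larger constant works. By Lemma 2.1(i), for each $c>3$ there is a $c$-admissible configuration with $D_w<0$. Normalize as in (\ref{disc}) and let $c\downarrow3$. A subsequence converges to a $3$-admissible configuration with $D_w\le0$. For this configuration both inequalities in (\ref{helly}) are equalities, so $\tau=\bar a$ and $|a_i-\bar a|=b_i>0$ for all $i$. There are therefore points on both sides of $\bar a$. If $a_i<\bar a<a_j$, then (\ref{pair}) gives $(b_i+b_j)^2\le4b_ib_j$, so $b_i=b_j$. Thus all $b_i$ are equal, and $\sum_iw_i(a_i-\bar a)=0$ says that the two sides carry equal weight. $\Box$\\

We close this section with a complement concerning $K$ itself, which is not used later. Given numbers $\Delta_{ij}=\Delta_{ji}\ge2$, let $H_n(\Delta,y)$ be the matrix with diagonal entries $3y_i^2+\frac12\sum_{j\ne i}\Delta_{ij}y_j^2$ and off-diagonal entries $\Delta_{ij}y_iy_j$. It is shown in \cite[Section 2]{Z11} that
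$$\nabla^2K(x)=4U^TH_n(\Delta,Ux)U,\qquad\Delta_{ij}=\frac{\lambda_i}{\lambda_j}+\frac{\lambda_j}{\lambda_i},$$
where $A=U^T\mathrm{diag}(\lambda_1,\dots,\lambda_n)U$ with $U$ orthogonal. That paper also studies the semi-infinite inequality $H_n(\Delta,y)\succeq0$, $y\in R^n$, with the $\Delta_{ij}$ as free variables, and obtains the solution range $[2,4]$ for $n=3$.\\

\textbf{Theorem 2.8.} \emph{Let all $\Delta_{ij}\ge2$. Then $H_n(\Delta,y)\succeq0$ for all $y\in R^n$ if and only if all $\Delta_{ij}\le6$. Moreover, whenever $K$ is convex, $z^T\nabla^2K(x)z$ is a sum of squares of bilinear forms in $x,z$.}\\

\emph{Proof.} Comparing coefficients gives
$$z^TH_n(\Delta,y)z=3(y^Tz)^2+\frac14\sum_{i<j}\left[3(\Delta_{ij}-2)(y_iz_j+y_jz_i)^2+(6-\Delta_{ij})(y_iz_j-y_jz_i)^2\right].$$
This is a sum of squares if all $\Delta_{ij}\in[2,6]$. For necessity, which is already in \cite{Z11}, take $y_i=y_j=z_i=1$, $z_j=-1$ and all other coordinates zero. The value is then $6-\Delta_{ij}$. The last assertion follows from the formula for $\nabla^2K$. $\Box$

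\section{The optimal convexity condition for three factors}

From now on all exponents are $1$, and we write
$$F=mD_w=\sum_ib_i^2-\sum_i(a_i-\bar a)^2=\sum_ib_i^2-\frac1m\sum_{i<j}(a_i-a_j)^2.$$
The polynomial
$$\chi(c)=16c^3-57c^2+30c-25=16c^2(c-3)-(3c-5)^2$$
is negative for $c\le3$ and increasing for $c\ge3$. Also $\chi(\sqrt{10})=190\sqrt{10}-595>0$. So $\chi$ has exactly one real root $c_3$, and $3<c_3<\sqrt{10}$.\\

\textbf{Theorem 3.1.} \emph{The product $q_1q_2q_3$ is convex whenever all $\kappa_{ij}\le\gamma(c_3)$. In no dimension $n\ge2$ can $\gamma(c_3)$ be replaced by a larger constant.}\\

\emph{Proof.} Put $\alpha=\sqrt{(c_3-1)/2}$ and $\beta=\sqrt{c_3-3}$, so that $4c_3\beta=3c_3-5$. The triple
$$(-\alpha,1),\qquad(\alpha,1),\qquad(0,\beta)$$
satisfies (\ref{adm}) with equality for $c=c_3$, and it has $F=2+\beta^2-2\alpha^2=0$. Given $c>c_3$, a small increase of $\alpha$ produces a $c$-admissible triple with $F<0$. The second assertion follows from Lemma 2.1(ii).

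For the first assertion, let $c$ be the least number in $[1,c_3]$ for which some $c$-admissible triple has $F\le0$. It exists by the example above and the compactness of (\ref{disc}). By Lemma 2.2, $c\ge3$, and hence
\begin{equation}\label{range}
9\le c^2<10.
\end{equation}
Every $c$-admissible triple has $F\ge0$. Otherwise, adding the same small positive number to all $b_i$ would keep $F<0$ and make all inequalities (\ref{adm}) strict, contradicting the minimality of $c$. By Lemma 2.1(i), it remains to show that $c=c_3$.

Choose a $c$-admissible triple with $F=0$. It minimizes $F$ subject to (\ref{adm}). Call a pair of indices \emph{active} if (\ref{adm}) is an equality for it. Each index $i$ belongs to an active pair, since otherwise we could decrease $b_i$ and with it $F$. So there are two cases.

\emph{Case 1: exactly two pairs are active.} Let them be $\{1,2\}$ and $\{1,3\}$, and normalize the triple so that $(a_1,b_1)=(0,1)$. For $j=2,3$ put
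$$G_j=(a_j-a_1)^2+b_1^2+b_j^2-2cb_1b_j.$$
At our triple, $G_j=0$ means
\begin{equation}\label{circle}
a_j^2+(b_j-c)^2=c^2-1.
\end{equation}
So the gradient $2(a_j,b_j-c)$ of $G_j$ with respect to $(a_j,b_j)$ is nonzero, and $\nabla G_2,\nabla G_3$ are linearly independent. By the Karush--Kuhn--Tucker conditions, there are $\lambda_2,\lambda_3\ge0$ such that $F+\lambda_2G_2+\lambda_3G_3$ is stationary in all six variables. Put $u_j=1+\lambda_j$ and $\ell=\lambda_2+\lambda_3$. Differentiation with respect to $a_2$, $a_3$, $b_j$ and $b_1$ gives
\begin{equation}\label{kkta}
a_3=(5-3u_2)a_2,\qquad a_2=(5-3u_3)a_3,
\end{equation}
\begin{equation}\label{kktb}
b_j=c-\frac{c}{u_j}\quad(j=2,3),\qquad1+\ell=c(\lambda_2b_2+\lambda_3b_3).
\end{equation}
Since $F=0$, we have $(a_2,a_3)\ne(0,0)$. Thus (\ref{kkta}) implies $(5-3u_2)(5-3u_3)=1$, that is,
\begin{equation}\label{uu}
5(u_2+u_3)-3u_2u_3=8,\qquad\mbox{or}\qquad3u_2u_3=5\ell+2.
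\end{equation}
From (\ref{kktb}) and (\ref{uu}),
$$1+\ell=c^2\sum_{j=2}^3\left(u_j-2+\frac1{u_j}\right)=c^2\,\frac{5\ell^2-5\ell+2}{5\ell+2}.$$
Therefore
\begin{equation}\label{cl}
c^2=\frac{(1+\ell)(5\ell+2)}{5\ell^2-5\ell+2}=1+\frac{12\ell}{5\ell^2-5\ell+2}.
\end{equation}

If $u_2=u_3$, then $5-3u_2=\pm1$. So $\ell=2/3$ or $\ell=2$, and (\ref{cl}) gives $c^2=10$ or $c^2=3$. Both contradict (\ref{range}).

Suppose $u_2\ne u_3$. By (\ref{circle})--(\ref{kktb}), the function $u\mapsto(5-3u)(c^2-1-c^2/u^2)$ takes the same value $a_2a_3$ at $u_2$ and at $u_3$. Its divided difference vanishes:
$$-3(c^2-1)+c^2\,\frac{5(u_2+u_3)-3u_2u_3}{(u_2u_3)^2}=0.$$
Together with (\ref{uu}) and (\ref{cl}), this yields
$$\frac{24}{(5\ell+2)^2}=\frac{c^2-1}{c^2}=\frac{12\ell}{(1+\ell)(5\ell+2)}.$$
Hence $5\ell^2=2$, and $c^2=1+12/(2\sqrt{10}-5)$. This exceeds $10$ because $2\sqrt{10}<19/3$, again contradicting (\ref{range}). So Case 1 does not occur.

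\emph{Case 2: all three pairs are active.} Let $e_1,e_2,e_3$ be the elementary symmetric functions of $b_1,b_2,b_3$, and scale the triple so that $e_1=1$. Put
$$S=\sum_ib_i^2=1-2e_2,\qquad Q_{ij}=(a_i-a_j)^2=2cb_ib_j-b_i^2-b_j^2.$$
Expanding in the $b_i$, we find
\begin{align*}
\sum_{i<j}Q_{ij}&=2ce_2-2S,\\
\sum_{i<j}Q_{ij}^2&=(4c^2-2)(e_2^2-2e_3)-4c(e_2S-e_3)+2S^2.
\end{align*}
The squared differences of three real numbers satisfy $(\sum Q_{ij})^2-2\sum Q_{ij}^2=0$. Here this becomes
$$4(c-1)\left[2(2c+1)e_3-(c+1)e_2^2\right]=0.$$
Also, $F=0$ means $2ce_2=5S$. It follows that
$$e_2=\frac{5}{2(c+5)},\qquad e_3=\frac{(c+1)e_2^2}{2(2c+1)}.$$
Substituting these values into the discriminant of the cubic with roots $b_1,b_2,b_3$, we obtain
\begin{align*}
0\le\prod_{i<j}(b_i-b_j)^2&=e_2^2-4e_2^3-4e_3+18e_2e_3-27e_3^2\\
&=e_2^2\left[\frac{3}{2(2c+1)}-\frac{675(c+1)^2}{16(2c+1)^2(c+5)^2}\right]\\
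&=\frac{3e_2^2\,\chi(c)}{16(2c+1)^2(c+5)^2}.
\end{align*}
Thus $\chi(c)\ge0$, and so $c=c_3$. $\Box$\\

By Theorem 2.5, $q_1^2q_2$ is convex up to $\kappa_{12}=\gamma(\sqrt{10})\approx37.97$. The constant $\gamma(c_3)\approx36.97$ therefore cannot be detected with only two different forms.

\section{The optimal convexity condition for any number of factors}

The case still to be treated is $m=2N-1$ with $N\ge3$. Until the end of Subsection 4.1 we fix such an $m$, take $c=c_m$ from (\ref{answer}), and put $\theta=(N-1)/N\in[2/3,1)$. Then
$$r=c_m^2-1=\frac{8m^2}{m^2-1}=\frac{2(1+\theta)^2}{\theta}\in\left(8,\frac{25}{3}\right],\qquad
9-\sigma(t)^2=\frac{8(\theta-t)(\theta^{-1}-t)}{(1+t)^2}.$$
So (\ref{Psi}) can be written as $\Psi=(2/r)\psi$, where
$$\psi(t)=(\theta-t)V(t),\qquad V(t)=\rho(t)(1+t)(\theta^{-1}-t),\qquad\rho(t)=\frac{1+\sigma(t)}{3+\sigma(t)}.$$
On $[0,\infty)$, the function $\psi$ is negative only for $\theta<t<\theta^{-1}$. We need three estimates for it.\\

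\textbf{Lemma 4.1.} \emph{We have $V(\theta)>0$, and}
\begin{align}
\psi(t)&\ge\tfrac12&&\mbox{for }0\le t\le\tfrac18,\label{e1}\\
\psi(t)&\ge V(\theta)(\theta-t)&&\mbox{for }t\ge\tfrac18,\label{e2}\\
(N-1)\psi(t)&\ge-\tfrac12&&\mbox{for }t\ge0.\label{e3}
\end{align}

\emph{Proof.} The function $t/(1+t)^2$ has second derivative $(2t-4)/(1+t)^4$, so it is concave on $[0,2]$. The maps $s\mapsto\sqrt{1+4rs}$ and $s\mapsto(1+s)/(3+s)$ are increasing and concave for $s\ge0$. Hence $\rho$ is positive and concave on $[0,2]$. Being products of positive concave functions, $V$ is log-concave on $[0,\theta^{-1})$ and $\psi$ is log-concave on $[0,\theta)$.

Since $r>8$, we have $\sigma(1/8)^2>1+256/81>4$. Therefore $\rho(1/8)>3/5$, and
\begin{equation}\label{V8}
V(1/8)>\frac{27}{40}\left(\frac1\theta-\frac18\right).
\end{equation}
Using $\theta+\theta^{-1}\le13/6$, we get
$$\psi(1/8)>\frac{27}{40}\left(\frac{65}{64}-\frac{\theta+\theta^{-1}}{8}\right)\ge\frac{1287}{2560}>\frac12=\psi(0).$$
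Log-concavity now gives (\ref{e1}).

Let $E(\theta)=(1+\theta)^2(1-\theta)$. Then $E(2/3)=25/27$, and $E'(\theta)=(1+\theta)(1-3\theta)\le-5/3$ on $[2/3,1]$. As $\sigma(\theta)=3$, we have $\theta V(\theta)=\frac23E(\theta)>0$. By (\ref{V8}),
$$\theta\left(V(1/8)-V(\theta)\right)>\frac{27}{40}\left(1-\frac\theta8\right)-\frac23E(\theta)\ge\frac{99}{160}-\frac{50}{81}>0,$$
because the middle expression increases on $[2/3,1]$. Since $V$ is log-concave, it follows that $V\ge V(\theta)$ on $[1/8,\theta]$ and $V\le V(\theta)$ on $[\theta,\theta^{-1})$. For $t\ge\theta^{-1}$ we have $V(t)\le0<V(\theta)$. Multiplication by $\theta-t$ gives (\ref{e2}).

For (\ref{e3}) we may assume $\theta\le t\le\theta^{-1}$. From $\sigma(t)\le\sqrt{1+r}<13/4$ we get $\rho(t)<17/25$. Put
$$u=1+\frac{\theta+\theta^{-1}}2\le\frac{25}{12},\qquad d=\frac{\theta^{-1}-\theta}{2},\qquad s=1+t-u.$$
Then $d^2=u(u-2)$ and $|s|\le d$, so
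\begin{align*}
(1+t)(t-\theta)(\theta^{-1}-t)&=(u+s)(d^2-s^2)\le ud^2+|s|d^2-us^2\\
&\le ud^2+\frac{d^4}{4u}=\frac{5u-2}{4}\,d^2\le\frac{101}{48}\,d^2.
\end{align*}
Finally, $N-1=\theta/(1-\theta)$ gives $(N-1)d^2=E(\theta)/(4\theta)\le25/72$. Hence
$$-(N-1)\psi(t)\le\frac{17}{25}\cdot\frac{101}{48}\cdot\frac{25}{72}=\frac{1717}{3456}<\frac12.\qquad\Box$$

\subsection{The variance inequality for an odd number of points}

We first combine the three estimates into an inequality for sums.\\

\textbf{Lemma 4.2.} \emph{Let $L\ge N$, and let $t_1,\dots,t_L\ge0$ satisfy $\sum_jt_j\le N-1$. Then $\sum_j\Psi(t_j)\ge0$.}\\

\emph{Proof.} We may work with $\psi$ in place of $\Psi$. The smallest $t_j$ is at most $(N-1)/L\le\theta$, so its term is nonnegative. If $L>N$, deleting it preserves the hypotheses. It is thus enough to consider $L=N$. If some $t_j\le1/8$, then (\ref{e1}) and (\ref{e3}) give $\sum_j\psi(t_j)\ge\frac12-\frac12=0$. Otherwise (\ref{e2}) gives
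$$\sum_j\psi(t_j)\ge V(\theta)\Big(N\theta-\sum_jt_j\Big)\ge0,$$
since $N\theta=N-1$. $\Box$\\

To apply this to a configuration, we replace the points on the less populated side of the mean by a single weighted average.\\

\textbf{Theorem 4.3.} \emph{Let $m\ge5$ be odd. Every $c_m$-admissible configuration of $m$ points has $F\ge0$.}\\

\emph{Proof.} Translate so that $\sum_ia_i=0$. We may assume that the $a_i$ are not all zero. After changing all their signs if necessary, the set $I=\{i:a_i>0\}$ has between $1$ and $N-1$ elements. Its complement $J$ has at least $N$ elements. Define
$$s=\sum_{i\in I}a_i,\qquad(\alpha,\beta)=\sum_{i\in I}\frac{a_i}{s}\,(a_i,b_i),\qquad t_j=-\frac{a_j}{\alpha}\ge0\quad(j\in J).$$
For fixed $(a_j,b_j)$, inequality (\ref{adm}) says that $(a_i,b_i)$ lies in a certain disc. The convex combination $(\alpha,\beta)$ lies in the same disc. Therefore
\begin{equation}\label{bary}
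(1+t_j)^2\alpha^2\le2c\beta b_j-\beta^2-b_j^2\qquad(j\in J).
\end{equation}
Let $T=\sum_{j\in J}t_j=s/\alpha$. Then $\sum_{i\in I}a_i^2=s\alpha=T\alpha^2$. Two applications of the Cauchy--Schwarz inequality give
$$T=\frac{s^2}{\sum_{i\in I}a_i^2}\le|I|\le N-1,\qquad\sum_{i\in I}b_i^2\ge\frac{(s\beta)^2}{s\alpha}=T\beta^2.$$
By these relations, Lemma 2.4 and (\ref{bary}),
\begin{align*}
F=\sum_{i=1}^m(b_i^2-a_i^2)&\ge T(\beta^2-\alpha^2)+\sum_{j\in J}(b_j^2-t_j^2\alpha^2)\\
&=\sum_{j\in J}\left[t_j\beta^2+b_j^2-t_j(1+t_j)\alpha^2\right]\\
&\ge\alpha^2\sum_{j\in J}\left[(1+t_j)^2\mu(t_j)-t_j(1+t_j)\right]=\alpha^2\sum_{j\in J}\Psi(t_j).
\end{align*}
The last sum is nonnegative by Lemma 4.2. $\Box$

\subsection{The optimal constants}

We can now state and prove the main result.\\

\textbf{Theorem 4.4.} \emph{Let $m,n\ge2$, let $c_3$ be the real root of $16c^3-57c^2+30c-25$, and put
$$\gamma_m=\begin{cases}
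17+12\sqrt2,&m\mbox{ even},\\[3pt]
\left(c_3+\sqrt{c_3^2-1}\right)^2,&m=3,\\[6pt]
\dfrac{\left(\sqrt{9m^2-1}+2\sqrt2\,m\right)^2}{m^2-1},&m\mbox{ odd},\ m\ge5.
\end{cases}$$
If the $n\times n$ matrices $A_1,\dots,A_m\succ0$ satisfy $\kappa_{ij}\le\gamma_m$ for all $i,j$, then $\prod_{i=1}^m x^TA_ix$ is convex on $R^n$. For every $\gamma'>\gamma_m$, there are $n\times n$ matrices $A_1,\dots,A_m\succ0$ with all $\kappa_{ij}\le\gamma'$ for which the product is not convex.}\\

\emph{Proof.} In each case $\gamma_m=\gamma(c_m)$. The case $m=3$ is Theorem 3.1. Sufficiency follows from Theorem 2.3 for even $m$, and from Theorem 4.3 and Lemma 2.1(i) for odd $m\ge5$.

For sharpness when $m\ne3$, take $\lfloor m/2\rfloor$ of the matrices equal to $I_n$ and the others equal to $\mathrm{diag}(\gamma',1,\dots,1)$. This is a product of powers of two forms. Its weights satisfy $w_1w_2=1/4$ for even $m$, and $w_1w_2=(m^2-1)/(4m^2)$ for odd $m$. In both cases $1+2/(w_1w_2)=c_m^2$. Since $\gamma'>\gamma(c_m)$, Theorem 2.5 shows that the product is not convex. $\Box$\\

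For $m=2$ the condition is also necessary for each individual pair of matrices, and the choice $A_1=A$, $A_2=A^{-1}$ recovers the results of \cite{Z11,LS} on $K$. For $m\ge3$, no condition on $\max_{i,j}\kappa_{ij}$ alone can be both necessary and sufficient. Indeed, by Theorem 2.5, $q_1^{m-1}q_2$ is convex when $\kappa_{12}=\gamma(\sqrt{10})$, because $1+2m^2/(m-1)\ge10$. On the other hand $c_m<\sqrt{10}$, so a non-convex product with this same maximum exists. For $m\ne3$ it is the one in the last proof. For $m=3$ it is obtained by increasing $\alpha$ in the triple of Theorem 3.1 until the maximum reaches $\gamma(\sqrt{10})$.

\section{Conclusions}

The constant that governs the Kantorovich function also governs products of any length. Pairwise relative condition numbers of at most $(3+2\sqrt2)^2$ guarantee convexity in every dimension and for all exponents with sum at least $1/2$. For a product of $m$ forms, this bound is optimal exactly when $m$ is even, and Theorem 4.4 gives the larger optimal constant for every odd $m$.

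Two questions are not settled here. First, if the exponents cannot be divided into two groups with equal sums, Theorem 2.7 shows that a better constant exists. We have computed it only for two factors and for equal exponents. Second, Theorem 2.8 certifies the convexity of $K$ by a sum of squares. We do not know whether every product covered by Theorem 4.4 has such a certificate, that is, whether it is sos-convex in the terminology of \cite{AP}.

\begin{thebibliography}{9}

\bibitem{AP} A.A. Ahmadi and P.A. Parrilo, A complete characterization of the gap between convexity and sos-convexity, \emph{SIAM J. Optim.} 23 (2013), 811--833.

\bibitem{HJ} R.A. Horn and C.R. Johnson, \emph{Matrix Analysis}, Cambridge University Press, 1985.

\bibitem{LS} M. Lin and G. Sinnamon, A condition for convexity of a product of positive definite quadratic forms, \emph{SIAM J. Matrix Anal. Appl.} 32 (2011), 457--462.

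\bibitem{R} B. Reznick, Blenders, arXiv:1008.4533, 2010.

\bibitem{Z10a} Y.-B. Zhao, The Legendre--Fenchel conjugate of the product of two positive definite quadratic forms, \emph{SIAM J. Matrix Anal. Appl.} 31 (2010), 1792--1811.

\bibitem{Z10b} Y.-B. Zhao, Convexity conditions and the Legendre--Fenchel transform for the product of finitely many positive definite quadratic forms, \emph{Appl. Math. Optim.} 62 (2010), 411--434.

\bibitem{Z11} Y.-B. Zhao, Convexity conditions of Kantorovich function and related semi-infinite linear matrix inequalities, arXiv:1008.0734, 2010.

\end{thebibliography}

\end{document}
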